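# The cost of loading noninvariance in partially linear models with latent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjustment for latent covariates usually assumes that the factor loadings are the same at every value of the observed covariates. We determine what is lost when the loadings of $L$ factors are unknown functions of $d$ observed covariates. Suppose that the loadings, intercepts, and structural functions have Hölder smoothness $s\le1$, while the latent distribution may change abruptly with the covariates. The minimax rate for the structural coefficient is then $\max\{N^{-1/2},N^{-2s(L+2)/(4s+d(L+1))}\}$. The exponent depends on the number of noninvariant factors, but not on the number of invariant factors or of indicators. When loadings vary freely across groups of fixed size, the coefficient can be estimated consistently if and only if the groups have at least $L+2$ members. The upper bounds are attained by determinant differencing, a closed-form estimator that fits no measurement model and learns no conditional mean. For every $s$, it is root-$N$ consistent whenever any estimator is, namely when $s\ge d/4$. In the one-factor model, a weighted version is asymptotically equivalent to Croon-corrected double machine learning when the loadings are in fact invariant.

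## 1. Introduction

Questionnaire items need not work in the same way for every respondent. A self-efficacy item may discriminate well among high achievers and poorly among low achievers, and its loading may also depend on language and family background. An analysis that adjusts for self-efficacy ordinarily rules this out by assuming measurement invariance (Meredith, 1993). The assumption grows stronger with each observed covariate. Song and Hong (2026) correct partially linear double machine learning (DML) for factor-score error by a method they call Croon-DML. They note that residualization removes covariate-dependent intercepts but leaves covariate-dependent loadings, and their application examines invariance for three of 33 covariates. We ask how accurately the structural coefficient can be estimated if invariance is given up.

Three literatures bear on the question. Moderated factor analysis (Bauer, 2017) and local structural equation modeling (Hildebrandt et al., 2016) estimate the loadings as functions of a few moderators. Proxy methods use one set of indicators as instruments for another (Bollen, 1996; Kuroki & Pearl, 2014; Miao et al., 2018). Applied conditionally on the covariates, they identify the coefficient without invariance, and their root-$N$ theory places rate conditions on estimated nuisance functions (Bennett et al., 2022; Cui et al., 2024). The third literature has no latent variables. Differences within close pairs estimate a constant error variance at the rate $\max\{N^{-1/2},N^{-4s/(4s+d)}\}$ for $s\le1$ (Robins et al., 2008), and this rate is optimal (Shen et al., 2020; Aronow & Lopatto, 2026). We know of no minimax analysis of noninvariant measurement.

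We obtain three results. First, each noninvariant factor adds one person to the smallest informative comparison, so pairs give way to sets of $L+2$ neighbors. This yields the minimax rate in the abstract and an exact threshold for the size of groups. Second, the root-$N$ boundary remains $s=d/4$ for every $L$, with no smoothness required of the latent conditional means. Over Hölder classes, the learning condition of Song and Hong's Theorem 4 requires smoothness above $d/2$ for those means. Third, above the boundary and with one factor, protection against noninvariance costs no asymptotic variance relative to Croon-DML.

## 2. Background and definitions

### *2.1 Structural and measurement models*

For each of $N$ independent and identically distributed persons we observe an outcome $Y$, a focal predictor $D$, covariates $Z\in[0,1]^d$, and a vector $X$ of $p$ indicators of $J$ latent covariates $\eta$. The model is

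$$D=f_D(Z)+\eta'\gamma_0+v,\qquad Y=\theta_0D+f_Y(Z)+\eta'\beta_0+e,\tag{1}$$

$$X=\tau(Z)+\Lambda(Z)\eta+\varepsilon.\tag{2}$$

The target is $\theta_0$. Equation (1) is the structural model of Song and Hong (2026), who take $\tau$ and $\Lambda$ to be constant.

Write $\eta=(\tilde\eta',\bar\eta')'$. A tilde marks the $L$ factors whose loadings may depend on $Z$, and a bar marks the $J-L$ factors whose loadings are constant. The division is specified in advance. The choice $L=0$ is metric invariance, and $L=J$ imposes no invariance at all.

### *2.2 Assumptions*

Fix $s>0$ and $M\ge1$.

**A1. Two indicator sets.** $X$ contains disjoint sets $X_k=(\tilde X_k',\bar X_k')'$, $k=1,2$, of $J$ indicators each. Their loading matrices are $\Lambda_k(Z)=\mathrm{blockdiag}\{\tilde\Lambda_k(Z),\bar\Lambda_k\}$, with singular values at least $1/M$ throughout the cube. This covers simple structure with two or more indicators per factor.

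**A2. Error conditions.** $E(e\mid D,\eta,Z)=0$. Given $(\eta,Z)$, the variables $v$, $\varepsilon$, $\varepsilon v$, and $\varepsilon e$ have mean zero, and the errors of distinct indicators are uncorrelated.

**A3. Variances and moments.** $Z$ has a density bounded by $M$. Almost surely, $\mathrm{Var}(\eta\mid Z)\succeq I/M$, $\mathrm{Var}(v\mid Z)\ge1/M$, and the components of $\eta,v,e,\varepsilon$ have conditional fourth moments at most $M$. The coefficients $\theta_0,\gamma_0,\beta_0$ have norm at most $M$.

**A4. Smoothness.** The entries of $f_D,f_Y,\tau,\Lambda$ have Hölder norm of order $s$ at most $M$. That is, their derivatives up to order $\lceil s\rceil-1$ are bounded, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$.

No continuity is assumed for the density of $Z$, the error variances, or the conditional distribution of $\eta$.

### *2.3 Terminology*

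The *minimax risk* $\mathcal R_N$ is the infimum, over all estimators, of the largest root mean square error (RMSE) under A1–A4. Positive constants $c$ and $C$ depend only on $s,d,J,p,M$ and may change between occurrences. Lower bounds are stated for $M\ge M_0(s,d,J,p)$.

A *cell* $Q$ is one of the $h^{-d}$ cubes of side $h$ that partition $[0,1]^d$, where $1/h$ is an integer. It has lower corner $z_Q$ and contains $n_Q$ persons. The vector $\phi$ collects the $r$ monomials of degree below $s$ in $(Z-z_Q)/h$.

**Table 1.** Quantities used by the estimator ($k=1,2$)

| Symbol | Definition |
|---|---|
| $F_k$ | $(1,\tilde X_k')'\otimes\phi$, the variables with cell-specific coefficients |
| $W_k$ | $(D,\bar X_k')'$, the variables with common coefficients |
| $m$ | $r(L+1)+1$, the number of persons compared; $m=L+2$ if $s\le1$ |
| $\rho_1,\rho_2$ | $v-\gamma_0'\Lambda_1^{-1}\varepsilon_1$ and $e-\beta_0'\Lambda_2^{-1}\varepsilon_2$ |

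## 3. Determinant differencing

### *3.1 Bias of Croon-DML under noninvariance*

Noninvariance can bias Croon-DML while leaving the model fit perfect. Let $J=1$, $E(\eta\mid Z)=0$, and $\mathrm{Var}(\eta\mid Z)=1$. Let $\tau$ be constant and $\Lambda(Z)=\ell(Z)\lambda$, with $E\ell(Z)^2=1$. The covariance matrix of $X$ then has an exact one-factor structure with loadings $\lambda$.

The Bartlett score measures $\ell(Z)\eta$. Its corrected variance is 1, and its covariance with $\eta$ is $E\ell(Z)$. Solving the corrected normal equations gives the asymptotic bias

$$\frac{\gamma_0\beta_0\mathrm{Var}\{\ell(Z)\}}{\mathrm{Var}(v)+\gamma_0^2\mathrm{Var}\{\ell(Z)\}}.\tag{3}$$

### *3.2 Estimating equation*

Solve equation (2) for $\eta$ within each indicator set and substitute the result into equation (1). This gives constant vectors $t_0$ and $a_0$, with first components $1$ and $\theta_0$, and functions $g_1,g_2$ such that

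$$R_1:=t_0'W_1=(1,\tilde X_1')g_1(Z)+\rho_1,\qquad R_2:=Y-a_0'W_2=(1,\tilde X_2')g_2(Z)+\rho_2.\tag{4}$$

The remaining components of $t_0$ and $a_0$ are $-(\bar\Lambda_1')^{-1}\bar\gamma_0$ and $(\bar\Lambda_2')^{-1}\bar\beta_0$. By A1 and A4, each $g_k$ has Hölder norm of order $s$ at most $C$.

We eliminate $g_1$ and $g_2$ without estimating them. For $m$ persons in one cell and a variable $T$, let $[T]_k$ be the determinant of the matrix with rows $(F_{ki}',T_i)$. Adding a linear combination of $F_k$ to $T$ leaves $[T]_k$ unchanged. When $s\le1$, this determinant is an ordinary difference if $L=0$ and twice the signed area of a triangle if $L=1$.

Let $\langle T_1,T_2\rangle_Q$ be the average of $[T_1]_1[T_2]_2/m!$ over all sets of $m$ persons in $Q$, or zero if $n_Q<m$. For $n_Q\ge m$, the Cauchy–Binet formula reduces the average to one determinant:

$$\langle T_1,T_2\rangle_Q=\frac{(n_Q-m)!}{n_Q!}\det\sum_{i\in Q}\binom{F_{1i}}{T_{1i}}\binom{F_{2i}}{T_{2i}}'.\tag{5}$$

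For vectors the definition applies entrywise. We compute

$$\hat A=\sum_Qn_Q\langle W_1,W_2'\rangle_Q,\qquad\hat b=\sum_Qn_Q\langle W_1,Y\rangle_Q,\qquad\hat a=\hat A^{-1}\hat b.\tag{6}$$

The *determinant differencing* estimator $\hat\theta$ is the first component of $\hat a$, truncated to $[-M,M]$. It is set to zero if $\hat A$ is singular.

Determinant weights are an established way to avoid the bias of a local matrix inverse (Dereziński & Mahoney, 2019), and determinants also appear in panel models with observed regressors and person-specific slopes (Graham & Powell, 2012). Here the two determinants use different indicator sets, so measurement error drops out of their expected product.

### *3.3 Risk and asymptotic normality*

**Theorem 1 (Risk bound).** Under A1–A4, for every $h$,

$$\{E(\hat\theta-\theta_0)^2\}^{1/2}\le C(h^{2s}+\nu^{-1/2}),\qquad\nu=N\min(1,Nh^d)^{m-1}\tag{7}$$

(Sections S1.1–S1.2). The quantity $\nu$ is the order of the number of persons in cells large enough to be used.

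**Theorem 2 (Asymptotic normality).** Fix a distribution satisfying A1–A4 with $s>d/4$ and $|\theta_0|<M$. Let $Nh^d\to\infty$, $Nh^{4s}\to0$, and $Nh^{d+2s}\to0$; the choice $Nh^d\asymp\log N$ meets all three conditions. Then

$$\sqrt N(\hat\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\frac{w(Z_i)\rho_{1i}\rho_{2i}}{E\{w(Z)v^2\}}+o_p(1),\tag{8}$$

where $w(Z)=\{\det\tilde\Lambda_1(Z)\det\tilde\Lambda_2(Z)\det\mathrm{Var}(\tilde\eta\mid Z)\}^r$. The limit distribution is normal with mean zero. Its variance is consistently estimated by $N$ times the sum over cells of the squared first component of $n_Q\hat A^{-1}\langle W_1,Y-\hat a'W_2\rangle_Q$ (Section S1.3).

### *3.4 Comparison with Croon-DML under invariance*

Let $J=L=1$ and $p\ge3$, with all loadings bounded away from zero. Each ordered pair of indicators gives an estimator $\hat\theta_{jl}$. For the ordinary one-factor model with loadings $\lambda$ and error covariance $\Theta$, put

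$$\Omega=(\lambda'\Theta^{-1}\lambda)^{-1},\qquad B=\Omega\lambda'\Theta^{-1},\qquad P=\Theta^{-1}-B'B/\Omega,$$

$$K=B'B-P\,\mathrm{diag}\{(P\circ P)^{-1}(B\circ B)'\}P,\qquad c_{jl}=\lambda_jK_{jl}\lambda_l.\tag{9}$$

Here $B$ is the row of Bartlett weights and $\circ$ is the entrywise product. The $c_{jl}$ vanish for $j=l$ and sum to 1. Let $\hat c_{jl}$ be their values at the normal-theory maximum likelihood (ML) fit, and let $\hat\theta_{\mathrm W}=\sum_{j\ne l}\hat c_{jl}\hat\theta_{jl}$.

**Proposition 1 (No first-order loss).** Suppose that the conditions of Theorem 2 hold. Suppose also that $\tau$, $\Lambda$, and $\mathrm{Var}(\eta\mid Z)$ are constant and that the Croon-DML estimator $\hat\theta_{\mathrm C}$ satisfies the conditions of Theorem 4 of Song and Hong (2026). Then $\hat\theta_{\mathrm W}-\hat\theta_{\mathrm C}=o_p(N^{-1/2})$ (Section S1.4).

If invariance fails, Theorem 2 still applies to every $\hat\theta_{jl}$. The weighted estimator therefore remains root-$N$ consistent whenever its weights are bounded in probability.

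## 4. Limits of estimation

### *4.1 Minimax rate*

**Theorem 3 (Lower bound).** For every $s>0$, $0\le L\le J$, and $p\ge2J$, and for all large $N$,

$$\mathcal R_N\ge c\max\left\{N^{-1/2},\;N^{-2s(L+2)/(4s+d(L+1))}\right\}.\tag{10}$$

The bound persists when the indicators have simple structure and zero intercepts (Sections S1.5–S1.6).

The proof places $L+2$ random signs on a cycle that runs from the confounding term through the constant and the $L$ factors, and back. The coefficient $\theta_0$ is determined by the product of the signs. The distribution of one person's data is affine in the signs, so $L+1$ persons reveal nothing about their product.

**Corollary 1 (Minimax rate).** If $s\le1$, then $\mathcal R_N$ has exactly the order of the right side of equation (10). For every $s>0$, $\mathcal R_N\asymp N^{-1/2}$ if and only if $s\ge d/4$.

To obtain the corollary from Theorems 1 and 3, take $h\asymp N^{-1/d}$ when $s\ge d/4$. When $s<d/4$ and $s\le1$, take $h\asymp N^{-m/(4s+d(m-1))}$ with $m=L+2$. The second term of equation (10) dominates the first exactly when $s<d/4$.

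Below the boundary, the exponent decreases strictly in $L$, from $4s/(4s+d)$ toward $2s/d$. With Lipschitz functions of eight covariates, for example, it is $1/3$ under metric invariance and $3/10$, $2/7$, and $5/18$ with one, two, and three noninvariant factors.

### *4.2 Grouped data*

Let $Z$ instead label one of $G$ groups of $n$ persons, such as families or classrooms. Persons are independent, and they are identically distributed within a group. Keep A1–A3 except for the density condition. Replace A4 by a bound $M$ on the entries, and fix the direction of the factors by requiring $\det\tilde\Lambda_k>0$ in every group.

**Theorem 4 (Smallest group size).** If $n\ge L+2$, determinant differencing with the groups as cells and $\phi=1$ has RMSE at most $C(Gn)^{-1/2}$. If $n\le L+1$, the minimax risk is at least $c$ for every $G$ (Sections S1.2 and S1.6).

Sibling pairs thus suffice when only intercepts differ between families. If the loadings of one factor also differ, three siblings are needed, whatever the number of indicators. The count resembles the requirement of more periods than person-specific coefficients in panel regression (Chamberlain, 1992). Here the regressors are unobserved, and the impossibility applies to every estimator.

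## 5. Discussion

The cost of noninvariance depends on smoothness. At or above $s=d/4$, it leaves the rate unchanged. Below that level, every noninvariant factor lowers the exponent, and further indicators do not restore it. In applications with a small number of covariates, a natural check is to report $\hat\theta_{\mathrm W}$ beside Croon-DML. The two agree to first order under the conditions of Proposition 1, so a clear difference is evidence against those conditions.

The results have three limitations. First, the exact exponent remains open for $1<s<d/4$, a range that is empty when $d\le4$. For constant-variance estimation this range requires comparisons at two spatial scales (Aronow & Lopatto, 2026; Dobriban et al., 2026), and we have not extended that analysis. Second, the lower bound uses a discontinuous latent distribution, nonnormal errors, and a covariate density with gaps, the last as in Shen et al. (2020). Stronger assumptions on these features might permit faster rates. Third, $m$ grows quickly with $d$ and $s$, and we have not studied finite-sample performance.

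## 6. Conclusion

A structural coefficient can be adjusted for latent covariates without loading invariance. The adjustment requires comparisons among $L+2$ persons with nearly equal loadings. For $s\le1$, the supply of such sets determines the minimax rate, and determinant differencing attains it.

## Supporting Information

### S1. Theoretical derivations

***S1.1 Moments within a cell***

Let $E_Q$ and $\|\cdot\|_q$ denote the expectation and the $L_q$ norm given $Z\in Q$. Define

$$\mathcal D_Q(T_1,T_2)=\det E_Q\left\{\binom{F_1}{T_1}\binom{F_2}{T_2}'\right\}.$$

For independent and identically distributed pairs $(x_i,y_i)$ of $m$-vectors, expanding both determinants gives the classical identity

$$E\{\det(x_1,\dots,x_m)\det(y_1,\dots,y_m)\}=m!\det E(x_1y_1').\tag{S1}$$

Given the cell memberships, $\langle T_1,T_2\rangle_Q$ is therefore a U-statistic with mean $\mathcal D_Q(T_1,T_2)$ whenever $n_Q\ge m$. Each term of its kernel contains two factors from each person. The kernel thus has second moment at most $C\|T_1\|_4^2\|T_2\|_4^2$, and the U-statistic has variance at most $m/n_Q$ times this bound (Hoeffding, 1948).

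The form $\mathcal D_Q$ is bilinear and bounded by $C\|T_1\|_2\|T_2\|_2$. It vanishes if either $T_k$ is in the span of $F_k$. It also vanishes if $T_1$ is orthogonal to $(F_2,T_2)$ or $T_2$ is orthogonal to $(F_1,T_1)$, because a row or column is then zero.

*Bias.* By A2, given $Z$, the error $\rho_1$ is orthogonal to $(1,X_2,\rho_2)$ and $\rho_2$ is orthogonal to $(1,D,X_1)$. Expand $g_k$ about $z_Q$ in equation (4). Then $R_k$ is the sum of a linear combination of $F_k$, the error $\rho_k$, and a remainder $\Delta_k$. The remainder is linear in $(1,\tilde X_k)$ given $Z$, and $\|\Delta_k\|_4\le Ch^s$. The vanishing rules give

$$\begin{aligned}\mathcal D_Q(W_1,R_2)&=\mathcal D_Q(W_1,\Delta_2)=O(h^s),\\ \mathcal D_Q(R_1,\bar X_2')&=\mathcal D_Q(\Delta_1,\bar X_2')=O(h^s),\\ \mathcal D_Q(R_1,R_2)&=\mathcal D_Q(R_1,\Delta_2)=\mathcal D_Q(\Delta_1,\Delta_2)=O(h^{2s}).\end{aligned}\tag{S2}$$

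*Nonsingularity.* Put $F=(1,\tilde\eta')'\otimes\phi$ and $W=(D,\bar\eta')'$. Define $\Xi_Q$ in the same way as $\mathcal D_Q(W,W')$, but with $F$ in place of both $F_1$ and $F_2$. Its quadratic form at a vector $x$ is the Gram determinant of $(F,x'W)$, so $\Xi_Q\succeq0$.

By A2, the indicator errors contribute nothing to the cross-moments of $(F_1,W_1)$ and $(F_2,W_2)$. Replacing $\tau$ and $\Lambda$ by their values at $z_Q$ changes those moments by $O(h^{\min(s,1)})$. After this replacement, the error-free part of $F_k$ is a linear transformation of $F$ with determinant $\{\det\tilde\Lambda_k(z_Q)\}^r$. The error-free part of $W_k$ is $H_kW$ plus a constant, where $H_k=\mathrm{blockdiag}(1,\bar\Lambda_k)$. Hence

$$\mathcal D_Q(W_1,W_2')=\Pi_QH_1\Xi_QH_2'+O(h^{\min(s,1)}),\qquad\Pi_Q=\{\det\tilde\Lambda_1(z_Q)\det\tilde\Lambda_2(z_Q)\}^r.\tag{S3}$$

By A1 and continuity, $|\Pi_Q|\ge c$, and its sign is the same in all cells.

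Call a cell *heavy* if its probability is at least $h^d/2$. Heavy cells have total probability at least $1/2$. In such a cell, $(Z-z_Q)/h$ has conditional density at most $2M$.

A nonzero polynomial vanishes only on a null set. By compactness, there is therefore a $c>0$ such that $\{|x'\phi|\le c\}$ occupies at most a fraction $1/(4M)$ of the cell's volume, for every unit vector $x$. Thus $E_Q(\phi\phi')\succeq cI$ in heavy cells.

The second-moment matrix of $(1,\eta,D)$ given $Z$ is also at least $cI$. Indeed, this vector is a bounded unit-triangular transformation of $(1,\eta-E(\eta\mid Z),v)$, to which A3 applies. Conditioning first on $Z$ now bounds the Gram matrix of $(F,W)$ below by $cI$. Consequently $\Xi_Q\succeq cI$ in heavy cells.

***S1.2 Risk bound (Theorem 1 and the first part of Theorem 4)***

The error never exceeds $2M$, so we may assume that $h$ is small and $N\ge2m$. Let $n^*$ count the persons in cells with $n_Q\ge m$, and let $n^{**}$ count those of them in heavy cells.

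A person in a cell of probability $\pi$ has at least $m-1$ companions with probability of order $\min(1,N\pi)^{m-1}$. Therefore $c\nu\le En^{**}\le En^*\le C\nu$. Deleting one person changes either count by at most $m$, and only if that person was counted. The Efron–Stein inequality (Efron & Stein, 1981) then bounds both variances by $m^2En^*$. By Chebyshev's inequality, the event

$$\mathcal G=\{c\nu\le n^{**}\le n^*\le C\nu\}$$

has probability at least $1-C/\nu$.

Put $A=\hat A/\nu$ and $g=(\hat b-\hat Aa_0)/\nu$. Let $\mathcal E$ be the norm of the deviation of $(A,g)$ from its mean given the cell memberships. Cells are conditionally independent, so the variance bound in Section S1.1 gives

$$E\mathcal E^2\le CEn^*/\nu^2\le C/\nu.$$

On $\mathcal G$, equation (S3) bounds the singular values of the conditional mean of $A$ below by $c$. If $\mathcal E$ is also below a small constant, then $\|A^{-1}\|\le C$. The first line of equation (S2) then gives

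$$\|\hat a-a_0\|=\|A^{-1}g\|\le C(h^s+\mathcal E).$$

Write $t_0'A=(\alpha_1,\alpha_2')$, with $\alpha_1$ scalar. The second line of equation (S2) gives $\|\alpha_2\|\le C(h^s+\mathcal E)$. Because $\|t_0'A\|\ge c$, it follows that $|\alpha_1|\ge c$. Multiplying $A(\hat a-a_0)=g$ by $t_0'$ gives

$$\alpha_1(\hat a_1-\theta_0)=t_0'g-\alpha_2'(\hat a-a_0)_{-1},\tag{S4}$$

where the subscript $-1$ omits the first component.

By the third line of equation (S2), the right side is at most $C(h^{2s}+\mathcal E)$ in absolute value. Thus $|\hat\theta-\theta_0|\le C(h^{2s}+\mathcal E)$ on $\mathcal G$; when $\mathcal E$ is not small, this holds by truncation. Taking second moments and adding the contribution $C/\nu$ from the complement of $\mathcal G$ proves Theorem 1.

For groups with $n\ge L+2$, the remainders in equations (S2)–(S3) are zero. Every $\Xi_Q$ is at least $cI$, and all $Gn$ persons are used. The same argument with $\nu=Gn$ proves the first part of Theorem 4.

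***S1.3 Asymptotic normality (Theorem 2)***

Here $\nu=N$ for large $N$, and $\mathcal E=O_p(N^{-1/2})$. The last term of equation (S4) is $O_p(h^{2s}+N^{-1})=o_p(N^{-1/2})$.

*Linear term.* Put $w_Q=\det E_Q(F_1F_2')$. The cross-moment matrix of $(F_1,\rho_1)$ and $(F_2,\rho_2)$ has zero last row and column. Expand $[\rho_1]_1$ and $[\rho_2]_2$ along the row of person $i$, and apply equation (S1) to the minors. Only one pair of minors contributes, so the conditional mean of the product given person $i$ is $(m-1)!\,w_Q\rho_{1i}\rho_{2i}$.

Since $\langle R_1,R_2\rangle_Q=\langle\rho_1+\Delta_1,\rho_2+\Delta_2\rangle_Q$, the Hoeffding decomposition gives

$$n_Q\langle R_1,R_2\rangle_Q=w_Q\sum_{i\in Q}\rho_{1i}\rho_{2i}+\mathrm{rem}_Q.\tag{S5}$$

Given the memberships, the remainders are independent, with means $O(n_Qh^{2s})$ and variances $O(1+n_Qh^{2s})$. These bounds also hold when $n_Q<m$. The sum of the remainders is therefore $o_p(\sqrt N)$.

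Let $Q(z)$ be the cell containing $z$. By the Lebesgue differentiation theorem, at almost every $z$ of positive density,

$$E_{Q(z)}(F_1F_2')\to E\{(1,\tilde X_1')'(1,\tilde X_2')\mid Z=z\}\otimes\int_{[0,1]^d}\phi\phi'.$$

Hence $w_{Q(Z)}\to c_\phi w(Z)$ almost surely and boundedly, where $c_\phi=(\det\int\phi\phi')^{L+1}$. Because $E(\rho_1\rho_2\mid Z)=0$, replacing $w_Q$ by this limit changes the sum of equation (S5) over cells by $o_p(\sqrt N)$.

Also, $\mathcal D_Q(R_1,D)=w_QE_Q(v^2)+O(h^s)$, and at most $mh^{-d}=o(N)$ persons are unused. Thus $\alpha_1\to_pc_\phi E\{w(Z)v^2\}$, which is nonzero. Equation (S4) now yields equation (8), and the central limit theorem gives normality.

*Variance estimator.* The identity $t_0'A=(\alpha_1,\alpha_2')$ shows that the first row of $A^{-1}$ is $t_0'/\alpha_1+O_p(h^s+N^{-1/2})$. The error $\hat a-a_0$ has the same order as this remainder, and $E\sum_Qn_Q^2\le CN^2h^d$.

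In the cell terms $n_QA^{-1}\langle W_1,Y-\hat a'W_2\rangle_Q$, replace that row by $t_0'/\alpha_1$ and $\hat a$ by $a_0$. The changes in their first components have sum of squares $O_p(N^2h^{d+2s}+Nh^d)=o_p(N)$. The bounds following equation (S5) give $\sum_Q\mathrm{rem}_Q^2=o_p(N)$ as well.

It remains to consider $N^{-1}\sum_Q(w_Q\sum_{i\in Q}\rho_{1i}\rho_{2i})^2$. Its diagonal terms converge in probability to $c_\phi^2E\{w(Z)^2\rho_1^2\rho_2^2\}$. Its off-diagonal part has mean zero and variance $O(h^d)$. Division by $\alpha_1^2$ completes the proof.

***S1.4 Equivalence to Croon-DML (Proposition 1)***

Standardize $\eta$ and put $U=B\varepsilon$. Song and Hong (2026, Section S1.4) show that Croon-DML is asymptotically linear. Its influence function is the inverse covariance matrix of the residualized $(D,\eta)$, applied to the corrected estimating function plus its derivative in the measurement parameters times their influence function.

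The first row of that inverse is $(1,-\gamma_0)/E(v^2)$. Multiplying the estimating function by $(1,-\gamma_0)$ gives $(v-\gamma_0U)(e-\beta_0U)-\gamma_0\beta_0\Omega$. At other measurement parameters $(B_*,\Theta_*)$, the mean of this combination is

$$\gamma_0\beta_0\{(1-B_*\lambda)^2E\,\mathrm{Var}(\eta\mid Z)+B_*(\Theta-\Theta_*)B_*'\}.$$

Its first-order change is $-\gamma_0\beta_0B(\Theta_*-\Theta)B'$.

The linearized ML equations for the error variances set the diagonal of $P\{(\hat\Sigma_X-\Sigma_X)-(\hat\Theta-\Theta)\}P$ to zero, where $\Sigma_X=\mathrm{Var}(X)$ (Lawley & Maxwell, 1971). The matrix $P\circ P$ is invertible because $p\ge3$ and no loading is zero. Since $P\lambda=0$, the influence function of the estimated error variances is $(P\circ P)^{-1}(P\varepsilon\circ P\varepsilon)$ minus their true values. Therefore $E(v^2)$ times the influence function of $\hat\theta_{\mathrm C}$ is

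$$ve-\gamma_0eU-\beta_0vU+\gamma_0\beta_0\varepsilon'K\varepsilon.\tag{S6}$$

By equation (9), $K$ is symmetric, has zero diagonal, and satisfies $K\lambda=B'$. Hence $\sum_lc_{jl}=B_j\lambda_j$ and $\sum_{j,l}c_{jl}=1$. Expression (S6) consequently equals

$$\sum_{j\ne l}c_{jl}(v-\gamma_0\varepsilon_j/\lambda_j)(e-\beta_0\varepsilon_l/\lambda_l).$$

Under the stated conditions $w$ is constant for each pair, and $\hat c_{jl}\to_pc_{jl}$. By equation (8), the last display is also $E(v^2)$ times the influence function of $\hat\theta_{\mathrm W}$.

***S1.5 Distributions with a hidden product of signs***

We first construct distributions for one cell. Fix a small $\kappa>0$ depending only on $p$, and let $\delta>0$ be small relative to $\kappa$. Let $\sigma=(\sigma_0,\dots,\sigma_{L+1})$ be a vector of signs with product $\pi$. Matching moments by constraining such a product is a standard device. The task is to make $\pi$ determine $\theta_0$ within the model.

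(i) *Latent moments.* Let $\Gamma$ be the symmetric tridiagonal matrix indexed by $0,\dots,L$, with unit diagonal and $\Gamma_{l-1,l}=-\sigma_l/4$. Its eigenvalues lie in $[1/2,3/2]$. Write $\Gamma^{jl}$ for the entries of its inverse.

Changing the signs conjugates $\Gamma$ by a diagonal sign matrix, so $\det\Gamma$, $\Gamma^{00}$, and $\Gamma^{LL}$ do not depend on $\sigma$. The cofactor formula gives

$$\Gamma^{0L}=\omega\sigma_1\cdots\sigma_L,\qquad\omega=4^{-L}/\det\Gamma>0.$$

Let $\xi=(1,\xi_1,\dots,\xi_L)'$ be an affine function of $L$ independent Rademacher variables, chosen so that $E(\xi\xi')=\Gamma$. It is bounded, and its last $L$ components have covariance at least $I/2$.

(ii) *Confounding term.* Put $\kappa_1=\kappa$ if $L\ge1$ and $\kappa_1=0$ if $L=0$. Define

$$\Psi(y)=1-\kappa_1^2-\Gamma^{00}\delta^2-2\kappa_1y-\Gamma^{LL}y^2.$$

On $|y|\le2\delta$, this function lies in $[1/2,3/2]$. By the intermediate value theorem, we can choose $y$ in that interval, depending only on $\sigma_{L+1}$, with $y=\sigma_{L+1}\delta\Psi(y)$. Using the coordinate vectors $\mathbf e_0$ and $\mathbf e_L$, set

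$$x=\delta\sigma_0\mathbf e_0+y\mathbf e_L,\qquad\mu_D=\kappa_1\xi_L+x'\Gamma^{-1}\xi.$$

Direct calculation gives

$$E(\mu_D\xi)=\kappa_1\Gamma\mathbf e_L+x,\qquad1-E\mu_D^2=\Psi(y)-2\Gamma^{0L}\delta\sigma_0y=\Psi(y)(1-2\omega\delta^2\pi).\tag{S7}$$

Take $\theta_0=\theta_\pi:=\kappa/(1-2\omega\delta^2\pi)$. Then

$$\theta_0(1-E\mu_D^2)=\kappa\Psi(y),\qquad\theta_+-\theta_-\ge c\delta^2.\tag{S8}$$

(iii) *Model parameters.* If $L\ge1$, rotate $(\xi_1,\dots,\xi_L)$ by a fixed orthogonal matrix to a vector $\zeta$ with $\xi_L=L^{-1/2}\sum_j\zeta_j$. Then

$$\mu_D=b_0+\kappa L^{-1/2}\sum_{j=1}^L(1+b_j)\zeta_j,\qquad|b_j|\le C\delta\quad(0\le j\le L).$$

Define $\tilde\eta_j=(1+b_j)\zeta_j$, and give every component of $\tilde\gamma_0$ the value $\kappa L^{-1/2}$. If $L=0$, simply put $b_0=\mu_D$. Let $\bar\eta$ consist of further independent Rademacher variables, and set

$$f_D=b_0,\qquad\bar\gamma_0=0,\qquad f_Y=-\theta_0f_D,\qquad\beta_0=-\theta_0\gamma_0.$$

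Assign each indicator to one factor, with at least two indicators per factor, and take $\tau=0$. The indicators of $\tilde\eta_j$ have loading $\kappa/(1+b_j)$, and those of each component of $\bar\eta$ have loading $\kappa$. The conditional mean $\mu_j$ of any indicator $j$ is thus $\kappa$ times a component of $(\zeta,\bar\eta)$.

(iv) *Observed variables.* Use the product reference measure under which $D$ is Rademacher and $Y$ and the indicators are uniform on $[-\sqrt3,\sqrt3]$. In this step $X_j$ denotes a single indicator. Given $\eta$, let the density of $(D,Y,X)$ be

$$1+D\mu_D+\theta_0DY(1-\mu_D^2)+(1+D\mu_D)\sum_j\mu_jX_j+\sum_{j<l}\mu_j\mu_lX_jX_l.\tag{S9}$$

It integrates to 1 and is positive for small $\kappa$. Given $\eta$, the means of $D$, $X_j$, $DX_j$, and $X_jX_l$ for $j\ne l$ are $\mu_D$, $\mu_j$, $\mu_D\mu_j$, and $\mu_j\mu_l$. The means of $Y$ and $YX_j$ are zero. Because $D^2=1$,

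$$E(Y\mid D,\eta)=\frac{\theta_0D(1-\mu_D^2)}{1+D\mu_D}=\theta_0(D-\mu_D).$$

Equations (1)–(2) and A2 therefore hold with $v=D-\mu_D$ and $e=Y-\theta_0v$. All variables are bounded, $\mathrm{Var}(v\mid\eta)\ge1/2$, and $\mathrm{Var}(\eta)\succeq I/4$. This gives A1 and the moment conditions of A3 for large $M$.

(v) *Marginal density.* Average expression (S9) over $\eta$. By equations (S7)–(S8), the resulting coefficients are fixed affine functions of $\Gamma$, $x$, and $\Psi(y)$. Each entry of $\Gamma$ and each term of $x$ involves at most one sign, and so does $\Psi(y)$. Since any function of one sign is affine in it, the marginal density is

$$p_\sigma=1+\varphi+\sum_{l=0}^{L+1}\sigma_l\varphi_l,\tag{S10}$$

where the functions $\varphi,\varphi_l$ do not depend on $\sigma$. For small $\kappa$, their supremum norms sum to at most $1/2$. The signs $\sigma_0$ and $\sigma_{L+1}$ change $x$ and $\Psi(y)$ only by $O(\delta)$, so

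$$\|\varphi_0\|_\infty+\|\varphi_{L+1}\|_\infty\le C\delta.$$

***S1.6 Lower bounds (Theorem 3 and the second part of Theorem 4)***

Draw $\sigma$ uniformly subject to $\pi=+1$ or to $\pi=-1$. Let $q_+$ and $q_-$ be the resulting joint densities of $n$ persons who share $\sigma$. With $E_\sigma$ averaging over unrestricted signs,

$$q_+-q_-=2E_\sigma\Big\{\pi\prod_{i=1}^np_\sigma(D_i,Y_i,X_i)\Big\}.$$

Expand the product using equation (S10). A term survives only if every sign occurs an odd number of times. Hence $q_+=q_-$ when $n\le L+1$.

Now take $\delta$ to be a small constant and draw the signs independently across groups. If $n\le L+1$, the data have the same distribution under $\theta_+$ and $\theta_-$ for every $G$. This proves the second part of Theorem 4.

For larger $n$, every surviving term contains both $\varphi_0$ and $\varphi_{L+1}$. Thus $|q_+-q_-|\le Cn^2\delta^2(3/2)^n$, while $q_\pm\ge2^{-n}$. The squared Hellinger distance therefore satisfies

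$$H^2(q_+,q_-)\le\int\frac{(q_+-q_-)^2}{q_++q_-}\le C\delta^45^n\,1\{n\ge L+2\}.\tag{S11}$$

*Continuous covariates.* Suppose that $s\le d/4$, and put

$$1/h=\lceil N^{(L+2)/(4s+d(L+1))}\rceil,\qquad\delta=c_0h^s.$$

Then $Nh^d\le1$. Let $Z$ be uniform on the union of the central cubes of side $h/2$ in the cells, so that its density is at most $2^d$. In each central cube use Section S1.5, with signs drawn independently across cells subject to a common value of $\pi$. The coefficients $\theta_0,\gamma_0,\beta_0$ and the loadings on $\bar\eta$ are then the same in all cells.

Extend $f_D$, $f_Y$, and the loadings to the whole cube. To do so, multiply their $O(\delta)$ deviations from $0$, $0$, and $\kappa$ by a rescaled smooth bump. The bump takes values in $[0,1]$, equals 1 on the central cube, and vanishes near the cell boundary. Because $\delta=c_0h^s$, A4 holds, and the loadings stay away from zero. Both priors are thus supported on the model.

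The covariates have the same distribution under the two priors, and the cells are independent given the covariates. A cell contains $n$ persons with probability at most $(Nh^d)^n/n!$. By subadditivity of $H^2$ and equation (S11), the squared distance between the two distributions of the full sample is at most

$$C\delta^4h^{-d}\sum_{n\ge L+2}\frac{(5Nh^d)^n}{n!}\le Cc_0^4N^{L+2}h^{4s+d(L+1)}\le Cc_0^4.$$

For small $c_0$, their total variation distance is at most $1/2$. Le Cam's testing bound (Tsybakov, 2009, Chapter 2) then gives $\mathcal R_N\ge c(\theta_+-\theta_-)\ge ch^{2s}$, which is the second term of equation (10).

For the first term, use one fixed $\sigma$ with $\delta=0$ on the whole cube, and let $\theta_0$ in expression (S9) be $\kappa$ or $\kappa+c_0N^{-1/2}$. That density is affine in $\theta_0$ and bounded below, so the squared Hellinger distance between the samples is at most $Cc_0^2$. Hence $\mathcal R_N\ge cN^{-1/2}$ for every $s$. When $s>d/4$ this is the larger term, which completes the proof of Theorem 3.
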